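# Optimal Honest Variance Reduction in Multi-Day Experiments with Markov Users

Claude

*Autonomous unpublished manuscript*

## Abstract

When users follow a time-homogeneous Markov chain, the states recorded during an experiment can reduce variance beyond what pre-experiment covariates allow, at the risk of bias. We determine how much of this gain can be claimed safely. States lie in $[0,1]^d$, and the initial and transition densities are bounded below. A confidence interval must be valid over a $\beta$-Hölder ball of such densities. It should be short, with probability tending to one, when they are $\beta'$-Hölder for a given $\beta'\ge\beta$.

We find an explicit order $k^*(\beta,\beta')$ with the following property. If the experiment lasts at least $k^*$ days and $(\beta,\beta')$ is not a boundary case, the optimal variance is exactly the efficiency bound for Markov chains of order $k^*$. An estimator that audits its own residuals attains it. As $d/\beta$ grows, $k^*\sim d/(2\beta)$ for $\beta'=\beta$, but $k^*\sim(\log 2)\,d/(2\beta)$ for $\beta'\ge2\beta$. Outside the boundary cases, $k^*$ is also the number of days needed for a root-$n$ interval for an effect after the experiment ends. For shorter experiments and $\beta'\ge3\beta$, we find the optimal exponent of interval length.

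## 1 Framing

Najmi and Keselman (2026) reduce the variance of a metric with a prediction made from covariates that treatment cannot affect. Randomization protects their adjustment however poor the prediction is. A multi-day experiment also records each user's state every day. If the states form a Markov chain, they offer further variance reduction and identify effects beyond the last day. Randomization does not protect these gains. We ask how much of them survives when coverage must hold under weak smoothness.

We observe $n$ iid users $(W,Z_0,\dots,Z_L)$, with $L\ge1$ and $Z_t\in[0,1]^d$. The arm $W$ equals $w\in\{0,1\}$ with known probability $\gamma_w>0$, independently of $Z_0$. The state $Z_0$ has density $q$. In arm $w$ the chain has transition density $q_w(z,z')$ on every day, including days after $L$. A *law* is a triple $Q=(q,q_0,q_1)$, and $\mathbb E^w$ is expectation in arm $w$.

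A *daily mean* is $\mathbb E^w y(Z_H)$ for a known bounded $y$ and a fixed day $H$. The estimand is $\delta=f(\mu)$, where $\mu$ is a finite vector of daily means and $f$ is twice continuously differentiable near its possible values.

Let $\|Q\|_\beta$ be the largest of the three $\beta$-Hölder norms, which include the sup norm. For known $\beta>0$ and $B>1$, the model is
$$\mathcal P_\beta=\{Q:\ \|Q\|_\beta\le B,\ \ q,q_0,q_1\ge 1/B\}.$$
Fix $\beta'\ge\beta$. A *reference law* $P$ satisfies both inequalities strictly and has $\|P\|_{\beta'}<\infty$. Thus $\beta$ is the smoothness that is assumed, and $\beta'$ is the smoothness that is hoped for. Put
$$a=\beta/d,\qquad b=\beta'/d.$$
Only $n$ grows, and $C$ denotes a constant that may change from line to line.

Our main result is Theorem 2. Away from boundary cases, and when $L\ge k^*$, the best valid interval has the variance of an efficient estimator for a chain of order $k^*$. The table gives the value of $\beta/d$ below which $k^*$ is at least the stated order.

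| Order | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\beta'=\beta$ | $1/4$ | $1/6$ | $1/8$ | $1/10$ | $1/12$ |
| $\beta'\ge2\beta$ | $1/4$ | $1/8$ | $1/12$ | $(2-\sqrt3)/4$ | $(5-\sqrt{17})/16$ |

Both rows carry the same coverage guarantee. The second improves on the first because the data can certify that the bias is small.

## 2 Additive treatment effects

An additive effect is a difference of daily means, so we first treat a single mean $\mu=\mathbb E^w y(Z_H)$. Fix an order $1\le k\le L$. Let $\pi_t$ be the density of $Z_t$ in arm $w$, and define
$$T\phi(z)=\int q_w(z,z')\phi(z')\,dz',\qquad v_t=T^{H-t}y,\qquad \varepsilon_t(z,z')=v_t(z')-v_{t-1}(z),$$
$$\lambda=\frac1{L-k+1}\sum_{i=0}^{L-k}\pi_i,\qquad \rho_t=\frac{\pi_t}{\lambda}.$$
We aim for the influence function
$$\varphi_k=v_0(Z_0)-\mu+\frac{1\{W=w\}}{\gamma_w}\Bigg[\sum_{t=1}^{\min(k-1,H)}\varepsilon_t(Z_{t-1},Z_t)+\frac{1}{L-k+1}\sum_{i=k}^{L}\sum_{t=k}^{H}\rho_{t-k}(Z_{i-k})\,\varepsilon_t(Z_{i-1},Z_i)\Bigg].\tag{1}$$

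The two extreme orders are familiar.

- For $k=1$, every observed transition stands in for every other, as in double reinforcement learning.
- For $k=L\ge H$, the bracket telescopes to $y(Z_H)-v_0(Z_0)$. The difference between arms then gives the optimal adjustment of Najmi and Keselman.

### 2.1 Repeated residuals

We work in $L^2(\lambda)$, with inner product $\langle\cdot,\cdot\rangle$. Its norm $\|\cdot\|$ is equivalent to the Lebesgue norm $\|\cdot\|_2$. The adjoint of $T$ is $T^*\phi(z')=\lambda(z')^{-1}\int\lambda(z)q_w(z,z')\phi(z)\,dz$, and $\rho_t=T^{*t}\rho_0$.

Let $\mathcal S_K$ be the piecewise polynomials of degree at most $\lceil\beta'\rceil$ on the dyadic grid with $K$ cubes. Let $\Pi_K$ and $S_K$ be the projections onto $\mathcal S_K$ in $L^2(\lambda)$ and in Lebesgue $L^2$. The kernel of $S_K$ is known and satisfies $\|S_K(z,\cdot)\|_2^2\le CK$.

Both $T$ and $T^*$ map the unit ball into a bounded set of $\beta$-Hölder functions. Taylor approximation on each cube therefore gives, uniformly over $\mathcal P_\beta$,
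$$\|(1-\Pi_K)T\|+\|(1-\Pi_K)T^*\|+\|(1-\Pi_K)\rho_0\|\le CK^{-a}.\tag{2}$$

Fix a small $\eta>0$ and a grid size $K_0\asymp n^{1-\eta}$. Write $\Pi=\Pi_{K_0}$, $D=1-\Pi$ and $m=\lfloor(k+1)/2\rfloor$.

For days $0\le s\le H$, define *backward residuals* by $e_{H,0}=y$, $e_{H,j}=0$ for $j\ge1$, and
$$u_{s,j}=\Pi Te_{s+1,j},\qquad e_{s,j+1}=DTe_{s+1,j}\quad(0\le j<k),\qquad e_{s,0}=\sum_{j<k}u_{s,j}.$$
Define *forward residuals* by $x_{0,0}=\Pi\rho_0$, $x_{0,1}=D\rho_0$, $x_{0,j}=0$ for $j\ge2$, and
$$x_{s+1,j+1}=DT^*x_{s,j}\quad(0\le j<m),\qquad x_{s+1,0}=\sum_{j<m}\Pi T^*x_{s,j}.$$
The index $j$ counts how often a term has been residualized. By (2),
$$\|e_{s,j}\|\le CK_0^{-ja},\qquad\|x_{s,j}\|\le CK_0^{-ja}.\tag{3}$$
If $\|Q\|_{\beta'}$ is bounded, then (2) and (3) hold with $b$ in place of $a$. Induction on $s$ gives
$$v_s=\sum_{j\le k}e_{s,j}+\sum_{r>s}T^{r-s}e_{r,k},\qquad \rho_s=\sum_{j\le m}x_{s,j}+\sum_{r<s}T^{*(s-r)}x_{r,m}.\tag{4}$$

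To estimate these functions, hold out $O(\log n)$ folds of $N=\lfloor n/\log^2n\rfloor$ users each. Call $\hat u$ a *white estimate* of $u$ if
$$\mathbb E\hat u=u,\qquad \operatorname{Var}\int\hat u\,\phi\le C\|\phi\|_2^2/N\quad\text{for all }\phi.$$
We allow an error $O(n^{-10})$ in the mean. Such errors pass through boundedly many bounded operators, and we omit them below.

If $\hat u\in\mathcal S_K$, then taking $\phi=S_K(z,\cdot)$ shows that $\operatorname{Var}\hat u(z)\le CK/N$. For independent white estimates, conditioning on $\hat u'$ gives
$$\operatorname{Var}\int\hat u\,\hat u'\le C\big(\|u\|_2^2+\mathbb E\|\hat u'\|_2^2\big)/N.\tag{5}$$

Call $u$ *fitted* if it is uniformly bounded and has a white estimate in $\mathcal S_{K_0}$. The known function $y$ also counts as fitted. Call a function *observable* if it is a signed sum of boundedly many terms $T^iu$, $T^{*i}u$ or $T^{*i}\rho_0$, with $0\le i\le k$ and $u$ fitted.

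**Lemma 1.** *If $\phi$ is observable, then $S_K(\lambda\phi)$ has a white estimate in $\mathcal S_K$ for every $K$, and $\Pi\phi$ is fitted. Consequently all $e_{s,j}$ and $x_{s,j}$ are observable, and all $u_{s,j}$ and $x_{s,0}$ are fitted.*

*Proof.* Take a fresh fold, and draw a day $t$ uniformly from $\{0,\dots,L-k\}$ for each user. For the three kinds of term, average $1\{W=w\}/\gamma_w$ times
$$S_K(\cdot,Z_t)\,\hat u(Z_{t+i}),\qquad S_K(\cdot,Z_{t+i})\,\hat u(Z_t),\qquad S_K(\cdot,Z_i),$$
respectively. Given $\hat u$, the means are $S_K(\lambda T^i\hat u)$, $S_K(\lambda T^{*i}\hat u)$ and $S_K(\lambda T^{*i}\rho_0)$. These are white because the operators are bounded. The expected conditional variance against a test function $\phi'$ is at most $C\|S_K\phi'\|_2^2/N$, because $\sup_z\mathbb E\hat u(z)^2\le C$. This proves the first claim.

Let $Gu=S_{K_0}(\lambda u)$ on $\mathcal S_{K_0}$, and let $r=S_{K_0}(\lambda\phi)$. Then $\Pi\phi=G^{-1}r$. Starting from $\hat u_0=0$, iterate
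$$\hat u_i=\hat u_{i-1}+(\hat r-\hat G_i\hat u_{i-1})/B,$$
where $\hat G_i\hat u$ is the above estimate of $S_{K_0}(\lambda\hat u)$ on a fresh fold.

The operator $A=1-G/B$ acts cube by cube and has $L^2$ norm at most $1-B^{-2}$. Norms on the polynomials of one cube are equivalent, so $A^i$ also decays geometrically in sup norm. Hence $\mathbb E\hat u_i=(1-A^i)\Pi\phi$ is uniformly bounded, and it is within $n^{-10}$ of $\Pi\phi$ after $O(\log n)$ steps. Moreover,
$$\hat u_i-\mathbb E\hat u_i=B^{-1}\sum_{l\le i}A^{i-l}\big[\hat r-r-(\hat G_l-G)\hat u_{l-1}\big].$$
Put $\nu_i=\max_{l\le i}\sup_z\mathbb E\hat u_l(z)^2$. Minkowski's inequality gives $\operatorname{Var}\int\hat u_i\phi'\le C(1+\nu_{i-1})\|\phi'\|_2^2/N$. Therefore $\nu_i\le C+C(1+\nu_{i-1})K_0/N$. Since $K_0/N\to0$, the $\nu_i$ stay bounded, and the last iterate is white.

The final claim follows by induction, since $e_{s,j}$ and $x_{s,j}$ involve only powers $i\le j$. ∎

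### 2.2 Algorithm: an audited adjustment of order $k$

1. Compute white estimates $\hat u_{s,j}$ of $u_{s,j}$, taking $\hat u_{s,j}=0$ when $s+j\ge H$. On different folds, compute white estimates $\hat x_s$ of $x_{s,0}$.

2. Set $R_{H,0}=y$ and $R_{H,j}=0$ for $j\ge1$. For $s<H$, set $R_{s,0}=\sum_{j<k}\hat u_{s,j}$ and
$$R_{s,j+1}(z_0,\dots,z_{j+1})=R_{s+1,j}(z_1,\dots,z_{j+1})-\hat u_{s,j}(z_0).$$

3. Let $\hat\mu$ be the average, over the $n'\sim n$ users who were not held out, of
$$\hat\psi=R_{0,0}(Z_0)+\frac{1\{W=w\}}{\gamma_w}\Bigg[\sum_{j=1}^{k-1}R_{0,j}(Z_0,\dots,Z_j)+\frac1{L-k+1}\sum_{i=0}^{L-k}\sum_{s=0}^{H-k}\hat x_s(Z_i)R_{s,k}(Z_i,\dots,Z_{i+k})\Bigg].$$

4. For each $\phi\in\{e_{s,j},x_{s,j}\}$ with $1\le j\le m$, and each grid size $K_0\le K\le n^2$, form two independent white estimates of $S_K(\lambda\phi)$. The same folds serve for all $K$. The *audit passes* if the Lebesgue inner product of every such pair is at most
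$$\theta_{j,K}=n^\eta\big(K_0^{-2jb}+\sqrt K/n\big).$$

When $K\gg n$, the audit uses the rare pairs of users whose states nearly coincide.

**Lemma 2.** *Let $\mathrm{Bias}=\sum_s\langle x_{s,0}-\rho_s,e_{s,k}\rangle$. For some $c>0$, uniformly over $\mathcal P_\beta$,*
$$\mathbb E(\hat\psi-\mu-\varphi_k)^2=O(n^{-2c}),\qquad \hat\mu=\mu+\overline{\varphi_k}+\mathrm{Bias}+O_P(n^{-1/2-c}),$$
*where the bar is the average over the $n'$ users.*

*Proof.* By (3) and (4), the functions $u_{s,0}-v_s$, $x_{s,0}-\rho_s$ and $u_{s,j}$ for $j\ge1$ have norm $O(K_0^{-a})$. Estimation adds mean square $O(K_0/N)$. Thus $R_{s,0}$ converges in mean square to $v_s$, and $R_{s,j}$ to $\varepsilon_{s+j}(z_{j-1},z_j)$ for $1\le j\le H-s$, both at a polynomial rate. The function $\hat x_s$ is independent of $R_{s,k}$ and has bounded second moments. The first claim follows.

Hold the fits fixed and put $\hat e_{s,j}(z)=\mathbb E^w[R_{s,j}\mid Z_0=z]$. This is a white estimate of $e_{s,j}$ with mean squared error $O(K_0/N)$. Also $\sum_{j\le k}\hat e_{s,j}=T\sum_{j<k}\hat e_{s+1,j}$, so the first identity in (4) holds with hats. Pairing it at $s=0$ with $\rho_0$ gives
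$$\mathbb E[\hat\psi\mid\text{folds}]=\mu+\sum_s\langle\hat x_s-\rho_s,\hat e_{s,k}\rangle.$$
The sum has mean $\mathrm{Bias}$. By (5), its variance is $O\big((K_0^{-2a}+K_0/N)/N\big)$. Together with the first claim, this proves the expansion. ∎

Bound (3) alone gives a bias of about $n^{-(k+1)a}$. The audit can certify a smaller one. Define
$$\omega_j=\max_{0\le i<j}\frac{(2-4ib)(1-4a)^{j-1-i}}{1+4a}.\tag{6}$$

**Lemma 3.** *Suppose $k=1$ or $a<1/4$. There is a constant $C_1$, not depending on $\eta$, with the following property. For large $n$, every $Q\in\mathcal P_\beta$ either passes the audit with probability at most $Cn^{-\eta}$, or satisfies*
$$|\mathrm{Bias}|\le n^{C_1\eta}\times\begin{cases}n^{\omega_m/2-1}+n^{-2mb},&k+1=2m,\\ n^{(1-2a)\omega_m/2-1}+n^{-2mb-a},&k+1=2m+1.\end{cases}\tag{7}$$
*Along any sequence in $\mathcal P_\beta$ with bounded $\beta'$-norm, the audit passes with probability tending to one.*

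*Proof.* An audit statistic has mean $t=\|S_K(\lambda\phi)\|_2^2$. By (5), its variance is at most $C(t/N+K/N^2)$. Chebyshev's inequality shows that it falls on the wrong side of $\theta_{j,K}$ with probability $O(n^{-\eta})$ whenever $t\le\theta_{j,K}/2$ or $t\ge2\theta_{j,K}$. There are $O(\log n)$ statistics, so (3) with exponent $b$ proves the last claim.

It remains to prove (7) when every mean is below $2\theta_{j,K}$. In that case $\|\Pi_K\phi\|^2\le B\|S_K(\lambda\phi)\|_2^2\le2B\theta_{j,K}$. Write $\lesssim$ for inequality up to a factor $n^{C\eta}$, with $C$ free of $\eta$.

Let $K_0<K_1<\dots<K_J$ be the grid sizes up to $n^2$. Split $D$ into $O(\log n)$ orthogonal *bands*. The band $\Delta=\Pi_{K_l}-\Pi_{K_{l-1}}$ has exponent $\kappa=\max(1,\log_nK_l)$, and the last band $1-\Pi_{K_J}$ has exponent $\kappa=2$. By (2),
$$\|\Delta T\|+\|T\Delta\|\lesssim n^{-a\kappa}.\tag{8}$$
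Write $\phi_j$ for any $e_{s,j}$ or $x_{s,j}$ with $1\le j\le m$. The audit inequalities give
$$\|\Delta\phi_j\|\lesssim n^{-jb}+n^{(\kappa-2)/4},\tag{9}$$
and this holds trivially for the last band. We claim the stronger bound
$$\|\Delta\phi_j\|\lesssim n^{-jb}+n^{(\min(\kappa,\omega_j)-2)/4}.\tag{10}$$
We use the elementary inequality
$$\min\Big(\frac{\kappa-2}4,\,-jb-a\kappa\Big)\le\frac14\Big(\frac{2-4jb}{1+4a}-2\Big),\tag{11}$$
whose right side is the height at which the two lines cross.

For $j=1$, (2) gives $\|\Delta\phi_1\|\lesssim n^{-a\kappa}$. Combining this with (9), and with (11) at $j=0$, proves (10).

Now assume (10) for $j$. Split $\phi_j$ into bands with exponents $\kappa'$ and apply (8):
$$\|\Delta\phi_{j+1}\|\lesssim\max_{\kappa'}\,n^{-a\max(\kappa,\kappa')}\big(n^{-jb}+n^{(\min(\kappa',\omega_j)-2)/4}\big)\lesssim n^{-jb-a\kappa}+n^{((1-4a)\omega_j-2)/4}.$$
The last step holds because $\min(\kappa',\omega_j)/4-a\kappa'$ is largest at $\kappa'=\omega_j$. Take the minimum of this bound and (9), and apply (11). Since
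$$\omega_{j+1}=\max\Big((1-4a)\omega_j,\ \frac{2-4jb}{1+4a}\Big),$$
this proves (10) for $j+1$.

Next we split each bias term in the middle. Put $U=DTD$. Then $e_{s,k}=U^{k-m}e_{s+k-m,m}$, and $U^*x_{s,j}=x_{s+1,j+1}$ for $1\le j<m$. By (4), $-\mathrm{Bias}$ is a sum of boundedly many terms of the forms
$$\langle x_{s+m-j,m},\,U^{j+k-2m}e_{s+k-m,m}\rangle\quad(1\le j\le m),\qquad \langle x_{r,m},\,T^{s-r}U^{k-m}e_{s+k-m,m}\rangle\quad(r<s).$$

If $k+1=2m$, Cauchy–Schwarz and (10) give (7).

If $k+1=2m+1$, each middle operator $A$ contains at least one factor $T$. By (8), $\|\Delta A\Delta'\|\lesssim n^{-a\max(\kappa,\kappa')}\le n^{-a(\kappa+\kappa')/2}$. Each term is therefore
$$\lesssim\max_{\kappa\ge1}\,n^{-a\kappa}\big(n^{-2mb}+n^{\min(\kappa,\omega_m)/2-1}\big),$$
which gives (7). ∎

## 3 Honest variance

Let $\zeta=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$.

**Definition.** A sequence of intervals $\mathrm{CI}_n$ is *honest* if
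$$\liminf_n\ \inf_{Q\in\mathcal P_\beta}Q\big(\delta(Q)\in\mathrm{CI}_n\big)\ge1-\alpha.$$
It has *variance at most $\sigma^2$ near $P$* if
$$\sqrt n\,|\mathrm{CI}_n|\le2\zeta\sigma+o_{P_n}(1)\tag{12}$$
along every sequence of laws with $\|P_n-P\|_{\beta'}\to0$. The *honest variance* $\operatorname{Var_{hon}}(P)$ is the infimum of such $\sigma^2$ over honest sequences. It is infinite if there is none.

### 3.1 Efficiency bounds of order $k$

A *direction of order $k$* at $P$ is a family $h$ of square-integrable functions
$$h_\circ(z_0),\qquad h_{w,t}(z_0,\dots,z_t)\quad(1\le t<k),\qquad h_w(z_0,\dots,z_k).$$
Each has conditional mean zero in its last argument, under the relevant density of $P$. These are the scores of a time-homogeneous chain of order $k$. The score of a path is
$$h^{w,H}=h_\circ(Z_0)+\sum_{t=1}^{\min(k-1,H)}h_{w,t}(Z_0,\dots,Z_t)+\sum_{t=k}^Hh_w(Z_{t-k},\dots,Z_t).$$
The information is $\Gamma(h)=\mathbb E(h^{W,L})^2$. A daily mean has derivative $\dot\mu(h)=\mathbb E^w[y(Z_H)h^{w,H}]$, and $\dot\delta(h)=\nabla f(\mu)^\top\dot\mu(h)$.

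For $k\le L$, stack the functions (1) into a vector and put $V_k(P)=\operatorname{Var}\big(\nabla f(\mu)^\top\varphi_k\big)$.

**Lemma 4.** *$V_k(P)$ is the least $\sigma^2$ such that $\dot\delta(h)^2\le\sigma^2\Gamma(h)$ for all directions of order $k$. It is nondecreasing in $k$.*

*Proof.* The function (1) has the form $h^{W,L}$ for a direction of order $k$. Martingale differences on different days are orthogonal, and $\lambda\rho_t=\pi_t$. Hence $\mathbb E[\varphi_kh^{W,L}]=\dot\mu(h)$ for every $h$. Cauchy–Schwarz and its equality case give the first claim. Every path score of order $k$ is also one of order $k+1$, which gives the second. ∎

### 3.2 The order $k^*$

Guided by (7), define for $m\ge1$
$$I_{2m}=\omega_m,\qquad I_{2m+1}=\max\big((1-2a)\omega_m,\ 2-4mb-2a\big),$$
$$k^*=\min\{k\ge1:\ I_{k+1}\le1\}.$$
The pair $(\beta,\beta')$ is a *boundary case* if $I_{k^*+1}=1$. Since $I_2=2/(1+4a)$, we have $k^*\ge2$ exactly when $a<1/4$. Also put
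$$J_{2m}=\frac{2(1-4a)^{m-1}}{1+4a},\qquad J_{2m+1}=(1-2a)J_{2m}.$$

**Lemma 5.** *Let $a<1/4$.*

1. *If $\beta'=\beta$, then $k^*=\lceil d/(2\beta)\rceil-1$. The boundary cases are those where $d/(2\beta)$ is an integer.*
2. *If $\beta'\ge2\beta$, then $\omega_m=J_{2m}$, and $I_\ell-1$ has the same sign as $J_\ell-1$.*
3. *If $\beta'=r\beta$ for a fixed $r\in[1,2]$, then $2ak^*\to 2/r-1+\log r$ as $a\to0$.*

*Proof.* (1) By induction, $\omega_{j+1}=(2-4ja)/(1+4a)$ as long as $\omega_j>1$. Substitution shows that $I_\ell-1$ has the sign of $1-2\ell a$ for $\ell\le k^*+1$.

(2) Bernoulli's inequality gives $2-4ib\le2(1-4a)^i$, so $i=0$ attains the maximum in (6). If $2-4mb-2a\ge1$, then $8ma<1$. In that case $J_{2m+1}\ge(2-(8m-4)a)/(1+4a)>1$.

(3) If $4ma\to t$, both $I_{2m}$ and $I_{2m+1}$ tend to $\max_{0\le u\le t}(2-ru)e^{u-t}$, locally uniformly in $t$. This function is strictly decreasing and equals one at $t=2/r-1+\log r$. ∎

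### 3.3 A lower bound

The hardest alternatives pass information across several days through the fine structure of the states. We first choose the scales at which they do so.

A *plan* of length $\ell$ consists of an integer $0\le j_0<\ell/2$, exponents $\kappa_1,\dots,\kappa_{\ell-1}>1$, and costs $c_1,\dots,c_\ell>0$. It is symmetric: $\kappa_j=\kappa_{\ell-j}$ and $c_j=c_{\ell+1-j}$. Its first $j_0$ and last $j_0$ stages are *outer*, and the rest are *inner*. With $\kappa_0=\kappa_\ell=0$ and $\Sigma_j=c_1+\dots+c_j$, we require
$$c_j>b\max(\kappa_{j-1},\kappa_j)\ \text{ for outer }j,\qquad c_j>a\max(\kappa_{j-1},\kappa_j)\ \text{ for inner }j,\tag{13}$$
$$4\Sigma_j+\kappa_j>2\quad\text{for }j_0<j<\ell.\tag{14}$$

**Lemma 6.** *For every $\ell\le k^*$ there is a plan with $\Sigma_\ell=1/2$. If $a<1/4$, $\ell\ge2$ and $J_\ell>1$, there is a plan with $j_0=0$ and any prescribed $\Sigma_\ell>1-J_\ell/2$.*

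*Proof.* For $\ell=1$, take $c_1=1/2$. Otherwise let $m=\lfloor\ell/2\rfloor$ and let $j_0$ attain the maximum in $\omega_m$. Set $\kappa_j=1$ for $1\le j\le j_0$, and
$$\kappa_j=\frac{(2-4j_0b)(1-4a)^{j-1-j_0}}{1+4a}\qquad(j_0<j\le m).$$
If $\ell$ is odd and $I_\ell=2-4mb-2a$, instead take $j_0=m$ and all $\kappa_j=1$.

Extend by symmetry, and define $c_j$ by equality in (13). Induction gives $4\Sigma_j+\kappa_j=2$ for $j_0<j\le m$. It follows that $\Sigma_\ell=1-I_\ell/2<1/2$.

Raise the $\kappa_j$ slightly, and then the $c_j$, to make these inequalities strict. Then raise the central cost, or the two central costs equally, until $\Sigma_\ell=1/2$. For $j>\ell/2$, (14) holds because $\Sigma_j\ge1/4$.

For the second claim, use the same construction with $j_0=0$, which starts from $\Sigma_\ell=1-J_\ell/2$. For $j>\ell/2$, (14) now holds because $\Sigma_j\ge\Sigma_{\ell-j}$. ∎

**Theorem 1.** *Let $P$ be a reference law and let $k\le k^*$. If an honest sequence has variance at most $\sigma^2$ near $P$, then $\dot\delta(h)^2\le\sigma^2\Gamma(h)$ for every direction $h$ of order $k$. If $\beta'\ge2\beta$, it is enough that (12) holds for $P_n=P$.*

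*Proof.* Suppose the inequality fails for some $h$.

*Step 1: the alternatives.* Regard the initial density as the transition out of a dummy state on day $-1$. Each component of $h$ is then a function of a window of $\ell\le k$ transitions. For $h_w$ we have $\ell=k$, and the other windows begin at the dummy state.

Multiply a component by the $\ell$ transition densities of its window. The result integrates to zero in its last argument. It is therefore an $L^2$ limit of finite sums of products
$$r_0(z_0)\,1_{A_1}(z_1)\cdots1_{A_{\ell-1}}(z_{\ell-1})\,r_\ell(z_\ell),$$
where the $A_j$ are dyadic cubes, $r_0$ and $r_\ell$ are smooth, and $\int r_\ell=0$. At the dummy state, $r_0=1$. Fix a close approximation and call each product a *relay*.

Give each relay a plan with $\Sigma_\ell=1/2$. If $\beta'\ge2\beta$, Lemmas 5 and 6 allow $j_0=0$, and we make that choice.

Take a smooth function $g$ supported inside the unit cube, with $|g|\le1$, $\int g=0$ and $\|1-g^2\|_2$ small. For $0<j<\ell$, take a dyadic grid with about $n^{\kappa_j}$ cubes. Place a rescaled copy of $g$ on each of its cubes inside $A_j$, and multiply each copy by its own independent random sign. Let $r_j$ be their sum. *Stage $j$* of the relay adds
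$$n^{-c_j}\,r_{j-1}(z)\,r_j(z')$$
to the density that governs the $j$th transition of the window. Every stage integrates to zero in $z'$.

Let $\mathbb Q_*$ be the distribution of the data, averaged over signs, when only the outer stages are added. Let $\mathbb Q_\tau$ be the corresponding distribution when all stages are added and one inner stage of each relay is multiplied by a constant $\tau$. By (13), the laws in the first mixture tend to $P$ in $\beta'$-norm, and those in the second tend to $P$ in $\beta$-norm, uniformly in the signs. All lie in $\mathcal P_\beta$ for large $n$. If every $j_0$ is zero, then $\mathbb Q_*=P^n$.

Let $h_n$ be the direction obtained by replacing each $1_{A_j}$ with $r_j^2$. It is uniformly bounded, does not depend on the signs, and is as close to $h$ in $L^2$ as we please. Pass to a subsequence on which $\Gamma(h_n)\to\Gamma$ and $\dot\delta(h_n)\to\dot\delta$, with $\dot\delta^2>\sigma^2\Gamma$.

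*Step 2: a single path.* Fix a *coarse* grid of about $n^{\kappa_*}$ cubes, where $\kappa_*>1$ is smaller than every grid exponent in use. Expand the likelihood ratio against $P$ into monomials, in which each transition contributes either $1$ or one stage divided by its density. A monomial survives averaging only if every sign occurs an even number of times.

Suppose the states of a path lie in distinct coarse cubes. A sign of $r_j$ can then be repeated only by stage $j$ followed immediately by stage $j+1$. Surviving monomials therefore consist of complete relays. The averaged ratio for the path is $1$ under $\mathbb Q_*$, and under $\mathbb Q_\tau$ it is
$$1+\tau n^{-1/2}h_n^{w,H}+O(n^{-1}).\tag{15}$$

Paths that repeat a coarse cube have measure $O(n^{-\kappa_*})=o(1/n)$. So do pairs of paths that share a coarse cube, and other pairs involve independent signs. Thus (15) gives the mean over signs of each daily mean, and the variance over signs is $o(1/n)$. Under the prior defining $\mathbb Q_\tau$,
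$$\delta(Q)=\delta(P)+\tau n^{-1/2}\dot\delta+o_P(n^{-1/2}).\tag{16}$$

*Step 3: users who share cubes.* A *collision* on a grid is a pair of distinct observed states in one cube. Given the signs, users are iid with bounded densities. A grid with exponent $\kappa$ therefore has $O_P(n^{2-\kappa})$ collisions.

Join each user to the coarse cubes of its states, with one edge per state. In this bipartite multigraph, the expected number of cycles through $p$ users is at most $(Cn^{1-\kappa_*})^p$. The expected number of connected sets of $M+1$ users is $O(n^{M+1-M\kappa_*})$. For a large fixed $M$, with probability tending to one, the graph is a forest with at most $M$ users in each component. We work on this event. The multigraph whose vertices are coarse cubes and whose edges are observed transitions is then a forest too.

The averaged likelihood ratios factor over components. On one component, their difference under $\mathbb Q_\tau$ and $\mathbb Q_*$ is a sum of boundedly many surviving monomials, each containing an inner stage. Take such a monomial. Let $[i,j]$ be the maximal interval of stages of that relay which contains the inner stage and all of whose stages occur. There are four cases.

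- If $i=1$ and $j=\ell$, the monomial is $O(n^{-1/2})$.
- If $i=1$ and $j<\ell$, the signs of $r_j$ must pair among the factors of stage $j$. This forces a collision on grid $j$. By parity, stages $j,j-1,\dots,1$ each occur at least twice, so the monomial is $O(n^{-2\Sigma_j})$. Here $j>j_0$.
- If $i>1$ and $j=\ell$, the same conclusion holds by symmetry, with $\ell-i+1$ in place of $j$.
- If $i>1$ and $j<\ell$, every transition carrying one of these stages has a sign at both ends. These transitions form a subforest. The sign at one of its leaves occurs only once, so this case is impossible.

Each component's ratio against $P$ is $1+o(1)$. The ratio of $\mathbb Q_\tau$ to $\mathbb Q_*$ on a component is therefore
$$1+O\Big(n^{-1/2}+\sum_{\text{relays}}\ \sum_{j_0<j<\ell}n^{-2\Sigma_j}\,1\{\text{the component has a collision on grid }j\}\Big).\tag{17}$$

*Step 4: the likelihood ratio.* Let $1+X_{\tau,i}$ be the ratio of the conditional densities of user $i$, given the earlier users, under $\mathbb Q_\tau$ and $\mathbb Q_*$. Under $\mathbb Q_*$ the $X_{\tau,i}$ are martingale differences. Both conditional densities are mixtures of densities uniformly close to that of $P$, so $|X_{\tau,i}|=o(1)$ uniformly.

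Call a user *fresh* if its states lie in distinct coarse cubes that no earlier user visited. All but $o_P(n)$ users are fresh. For them, (15) gives $X_{\tau,i}=\tau n^{-1/2}h_n^{W,L}+O(1/n)$.

For any other user, apply (17) to the components before and after that user is added. Each collision affects at most $M$ users. By (14), these users contribute
$$o_P(1)+\sum_{\text{relays}}\ \sum_{j_0<j<\ell}O_P\big(n^{2-\kappa_j-4\Sigma_j}\big)=o_P(1)$$
to $\sum_iX_{\tau,i}^2$. The law of large numbers, conditional on the signs, now gives $\sum_iX_{\tau,i}X_{\tau',i}\to\tau\tau'\Gamma$ in probability.

A martingale array with uniformly vanishing increments, whose sum of squares converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde, 1980, Theorem 3.2). Expanding the logarithm gives, jointly for finitely many $\tau$,
$$\log\frac{d\mathbb Q_\tau}{d\mathbb Q_*}\ \Rightarrow\ \tau\sqrt\Gamma\,\xi-\frac{\tau^2\Gamma}2,\qquad\xi\sim\mathcal N(0,1).$$
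The limiting ratios have mean one. Hence the ratios are uniformly integrable, and each $\mathbb Q_\tau$ is contiguous to $\mathbb Q_*$.

*Step 5: the contradiction.* The length bound (12) holds under $\mathbb Q_*$, and by contiguity under each $\mathbb Q_\tau$. Choose $\tau_0$ with $\tau_0|\dot\delta|>2\zeta\sigma$ and $\tau_0\sqrt\Gamma<2\zeta$. Let $\tau$ range over $\tau_0,2\tau_0,\dots,p\tau_0$.

By honesty and (16), the midpoint of the interval identifies $\tau$ with probability at least $1-\alpha-o(1)$. For any rule, the $p$ success probabilities sum to at most
$$\mathbb E_*\max_\tau\frac{d\mathbb Q_\tau}{d\mathbb Q_*}\ \to\ 1+(p-1)\big(2\Phi(\tau_0\sqrt\Gamma/2)-1\big).$$
Dividing by $p$ and letting $p\to\infty$ gives $1-\alpha\le2\Phi(\tau_0\sqrt\Gamma/2)-1<1-\alpha$, a contradiction. ∎

## 4 Generalization

We now combine the audit and the lower bound for an arbitrary metric $\delta=f(\mu)$.

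**Theorem 2.** *In the setting of Section 1, the following hold.*

1. *Suppose $k^*\le L$ and $(\beta,\beta')$ is not a boundary case. Then at every reference law,*
$$\operatorname{Var_{hon}}(P)=V_{k^*}(P).$$
2. *Suppose $k^*\ge L$ and the metric involves no day after $L$. Then $\operatorname{Var_{hon}}(P)=V_L(P)$ at every reference law.*

*In each case, one honest sequence of intervals attains the bound at all reference laws. If $\beta'\ge2\beta$, the bound cannot be improved even by requiring (12) only at the single law $P$.*

*Proof.* Theorem 1 and Lemma 4 give the lower bounds, including the last statement.

For the upper bound in (1), run the algorithm with $k=k^*$ for each daily mean, using a common held-out set. Let $\hat\sigma$ be the sample standard deviation of $\nabla f(\hat\mu)^\top\hat\psi$. If all audits pass and $f(\hat\mu)$ is defined, report
$$f(\hat\mu)\pm\frac{\zeta\hat\sigma+1/\log n}{\sqrt{n'}}.\tag{18}$$
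Otherwise report the whole real line.

Since $I_{k+1}<1$, both exponents inside the brace in (7) are below $-1/2$. For odd $k+1$ this is the definition of $I_{k+1}$. For even $k+1$, the inequality $\omega_m<1$ also gives $2-4(m-1)b<1+4a$, and hence $2mb>1/2$. Choose $\eta$ so small that the right side of (7) is $O(n^{-1/2-c})$ for some $c>0$.

Take any sequence in $\mathcal P_\beta$. Where (7) fails for some daily mean, Lemma 3 shows that the real line is reported with probability tending to one. Where (7) holds for all of them, Lemma 2 and a Taylor expansion give, after decreasing $c$,
$$f(\hat\mu)-\delta=\nabla f(\mu)^\top\overline{\varphi_k}+O_P(n^{-1/2-c}),\qquad\hat\sigma=\sqrt{V_k}+O_P(n^{-c}).$$
The function $\varphi_k$ is uniformly bounded. Coverage of (18) follows from the Berry–Esseen theorem when $\sqrt{V_k}\ge\log^{-2}n$, and from Chebyshev's inequality otherwise. The sequence is therefore honest.

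If $\|P_n-P\|_{\beta'}\to0$, the audits pass with probability tending to one. Also $V_k(P_n)\to V_k(P)$ by (1). Thus (12) holds with $\sigma^2=V_k(P)$.

For (2), take $k=L$ and omit the audit. Then $\lambda=\pi_0$, so $x_{0,0}=\rho_0=1$. Only $s=0$ can contribute to the bias, which is therefore zero. The rest of the argument is unchanged. ∎

## 5 Applications

### 5.1 Ratios, trends and other metrics within the experiment

Theorem 2 covers multiplicative effects and ratio metrics with nonvanishing denominators, and trend coefficients formed from daily effects. When all days lie within the experiment, $V_L$ is the variance attained by Najmi and Keselman. Their adjustment therefore remains optimal under the Markov assumption whenever $L\le k^*$.

Longer experiments can do better. Let all densities of $P$ be uniform, and consider the additive effect on a day $H\ge k$. Formula (1) gives
$$V_k(P)=\frac{\operatorname{Var}y(Z_0)}{\gamma_0\gamma_1\,(L-k+1)}.$$
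Take $d=11$, $\beta=1$ and $L=H=5$. For $\beta'=1$ we have $k^*=5$, so no gain is possible uniformly over nearby Lipschitz laws. For $\beta'=2$ we have $k^*=3$. The audited interval then has one third of the variance at $P$, while remaining valid over the whole Lipschitz model.

### 5.2 Effects after the experiment ends

In this subsection and the next, $\delta=f(\mu_1,\mu_0)$ with $\mu_w=\mathbb E^wy(Z_H)$ and $H>L$. We assume that $y$ is not almost everywhere constant and that $\nabla f$ does not vanish.

**Corollary 1.** *If $L<k^*$, the honest variance is infinite at every reference law. If $L\ge k^*$ and $(\beta,\beta')$ is not a boundary case, it is finite at every reference law.*

*Proof.* The second claim is Theorem 2. For the first, choose an arm $w$ with $\partial f/\partial\mu_w\ne0$ at $P$. Take the direction of order $L+1$ whose only nonzero component is
$$h_w(z_0,\dots,z_{L+1})=\sum_{t=L+1}^H\pi_{t-L-1}(z_0)\,\varepsilon_t(z_L,z_{L+1}).$$
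Then $\Gamma(h)=0$, while $\dot\mu_w(h)=\int\mathbb E^w[h_w^2\mid Z_0=z]\,dz$.

Suppose $h_w=0$ almost everywhere. Integrating out $z_0$ shows that $\sum_{t=L+1}^Hv_t$ is constant. Applying $1-T$ gives $y=T^{H-L}y$. The operator $T$ contracts essential oscillation by the factor $1-1/B$, so $y$ is constant, contrary to assumption.

Hence $\dot\delta(h)\ne0$, and Theorem 1 excludes every finite $\sigma$. ∎

For example, let $d=45$ and $\beta=1$. An honest interval whose length is at most $C/\sqrt n$, with probability tending to one uniformly over the model, requires 22 days. An interval with the same coverage guarantee has root-$n$ length at every 2-Hölder reference law after 15 days. Fourteen days are not enough at any of them.

### 5.3 Experiments that are too short

**Theorem 3.** *In the setting of Section 5.2, suppose $\beta'\ge3\beta$ and $L<k^*$. Put $\chi=1-J_{L+1}/2$, which is less than $1/2$, and let $\epsilon>0$. Some honest sequence has length $O_P(n^{-\chi+\epsilon})$ at every reference law. No honest sequence has length $O_P(n^{-\chi-\epsilon})$ at any reference law.*

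*Proof.* Run the algorithm with $k=L$. Bernoulli's inequality gives $\chi\le2(L+1)a$. Since $b\ge3a$, the first term in (7) dominates the second, and the bound is at most $2n^{C_1\eta-\chi}$. Take $C_1\eta<\epsilon$. Report $f(\hat\mu)\pm n^{-\chi+\epsilon}$ if the audits pass, and the real line otherwise. Lemmas 2 and 3 give the first claim.

For the second, repeat the proof of Theorem 1 with the direction from Corollary 1. Every relay has length $\ell=L+1$. Use plans with $j_0=0$ and total cost $\Sigma_\ell=e$, where $\chi<e<\min(\chi+\epsilon,1/2)$. Then $\mathbb Q_*=P^n$, and (16) holds with $n^{-e}$ in place of $n^{-1/2}$.

No complete relay fits in one user's record, so $X_{\tau,i}=0$ for fresh users. In Step 3 only the first case changes. Its monomial is $O(n^{-e})$, and it needs a collision on some grid $j$, since otherwise all $L+1$ stages would occur consecutively in one record. By symmetry $e=\Sigma_j+\Sigma_{\ell-j}$, so (14) gives $2e+\kappa_j>2$. These monomials contribute $O_P(n^{2-\kappa_j-2e})=o_P(1)$ to the sum of squares.

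All likelihood ratios therefore tend to one. An honest interval of length $o_P(n^{-e})$ would identify $\tau\in\{1,\dots,p\}$ with probability at least $1-\alpha-o(1)$. This is impossible once $p>1/(1-\alpha)$. ∎

For $L=1,2,3$, the exponent $\chi$ is $4\beta/(d+4\beta)$, $6\beta/(d+4\beta)$ and $8\beta/(d+4\beta)$.

## 6 Practical considerations

### 6.1 When the audit fails

The real line is only the simplest fallback. Take finitely many values of $\beta'$, each covered by Theorem 2(1), and use the smallest order whose audit passes. The choice depends only on the held-out users, while $\overline{\varphi_k}$ depends only on the others, so the coverage proof still applies. Since $V_k$ is nondecreasing in $k$, this one procedure attains the bound for each of the chosen values.

### 6.2 Limits of the results

- The audit relies on the Markov property and on $\beta$-smoothness. It does not verify them.
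- Optimality refers to a length bound that holds with probability tending to one. We do not determine the best constant for expected length.
- In boundary cases the lower bound holds, but we do not prove that it is attained, except as stated in Theorem 2(2).
- The results are asymptotic, with $d$, $L$ and $H$ fixed. The algorithm uses nearly $n$ cubes, and we make no claim about its performance at moderate sample sizes.

## 7 Comparison with other methods

Najmi and Keselman (2026) optimize adjustments built from covariates unaffected by treatment. Theorem 2 identifies when their variance remains optimal for Markov users, and what replaces it in longer experiments.

The closest estimators come from off-policy evaluation. Kallus and Uehara (2020, 2022) derive efficiency bounds with and without the Markov property, and attain the Markov bound under a product-rate condition on the fitted models. Tran, Bibaut and Kallus (2024) apply this to long-term effects from short experiments. Chihara et al. (2026) model covariate transitions to reduce variance in longitudinal experiments. Weights that look back several steps, as in (1), appear in Yuan et al. (2021). These papers do not determine the attainable variance when the rate conditions fail.

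Shi et al. (2021) debias repeatedly to allow arbitrarily slow polynomial rates. They present their theory for discrete states and assume a bounded conditional visitation ratio. That ratio contains a point mass at the starting state, so the assumption does not cover our model. Escanciano and Terschuur (2026) find the variance cost of exact second-order orthogonality, which concerns a class of moment conditions. Our lower bound covers all honest intervals.

Robins and Ritov (1997) showed that classical efficiency bounds can be unattainable without smoothness. The threshold $d/4$ and the exponent $4\beta/(d+4\beta)$ are familiar from Bickel and Ritov (1988) and Robins et al. (2009), and our relays build on their random-bump priors. That first threshold does not depend on $\beta'$. The benefit of auditing begins at the next one.

Several other ingredients are borrowed. Estimating a residual norm to build an adaptive confidence set, and the role of twice the assumed smoothness, come from Robins and van der Vaart (2006) and Cai and Low (2006). Undersmoothed fits on independent folds follow Newey and Robins (2018). Expanding an inverse Gram operator is a device from higher-order influence functions (Robins et al., 2008).

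Liu, Mukherjee and Robins (2020) use U-statistics to detect bias that invalidates an interval, and Chernozhukov and Shi (2026) develop related diagnostics. Those methods examine a projection of the bias. Our audit bounds the whole bias, because each certified residual limits the fine structure of the next. Theorem 1 shows that, outside boundary cases, no other use of the data can certify a smaller variance.
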